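\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Fact}[Theorem]{Fact}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\tr}{tr}

\title{\bf Isolated Calmness with a Universal Modulus:\\ Smoothed Analysis of Regularized Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\small\noindent{\bf Abstract.} Consider a least-squares problem regularized by an arbitrary seminorm whose kernel has dimension less than the number $m$ of measurements. Add Gaussian noise of sizes $\sigma$ and $\tau$ to its $m\times n$ matrix and to its observation $\bar b$. We prove that, with high probability, the solution mapping is globally isolated calm at the resulting data, with modulus $O((\sqrt m+\|\bar b\|/\tau)/\sigma)$. This bound does not depend on the regularizer, on $n$, on the unperturbed matrix, or on the regularization parameter, which may be zero. The order $\sqrt m/\sigma$ is that of a square linear system and is optimal. A similar estimate holds for the Lagrange system. It shows that the primal-dual hybrid gradient method converges linearly, with a polynomial smoothed iteration bound, for all these regularizers.}
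\end{quote}

\section{Introduction}

A signal observed through a matrix $\Phi\in\R^{m\times n}$, $m\le n$, is commonly estimated from the data $b\in\R^m$ by solving
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\quad f(x,b):=\frac1{2\mu}\|\Phi x-b\|^2+h(x).
\end{equation}
We allow $\mu=0$, in which case the first term stands for the constraint $\Phi x=b$. The usual regularizers are seminorms $h(x)=g(Kx)$, with $g$ a norm and $K$ a linear operator. Examples are the $\ell_1$ norm, overlapping group norms, isotropic total variation, and nuclear norms of matrices, Hankel matrices and tensors. Let $S(b,\mu)$ be the solution set of \eqref{eq:P}. If $S(b,\mu)=\{x\}$, define the {\em global calmness modulus}
\begin{equation}\label{eq:kappa}
\kappa(\Phi,b,\mu):=\inf\big\{\kappa>0\,\big|\; S(b',\mu)\subset x+\kappa\|b'-b\|\B\ \mbox{ for all }b'\in\R^m\big\},
\end{equation}
where $\B$ is the Euclidean unit ball. Otherwise put $\kappa(\Phi,b,\mu)=\infty$. This is the largest factor by which an error in $b$, of any size and direction, can be amplified. Its finiteness implies the {\em isolated calmness} of $S$.

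Nghia and Pham \cite{NP26} characterize isolated calmness for $\mu>0$ by a tangent cone condition, assuming a quadratic growth condition on the regularizer. They treat the Lagrange system under a {\em primal-dual} quadratic growth condition, and they single out $\mu=0$ for further study. That case is characterized in \cite{NPV25,NPVV26}, where it is also shown that a unique solution need not be stable. Lipschitz stability is characterized in \cite{CHNS24,SHN26} when the conjugate of $h$ is $\mathcal C^2$-cone reducible. Such criteria decide whether a modulus is finite. Error estimates and convergence rates depend on its size, and a finite modulus can be arbitrarily large.

Known estimates of the size use the structure of the regularizer or of the signal. They concern, for instance, sparse solutions of the Lasso \cite{BBH23} and exactly recovered signals with small descent cones \cite{CRPW12}. Genericity results such as \cite{DIL16,T13} are qualitative. The model for a quantitative theory is the {\em smoothed analysis} of Spielman and Teng \cite{ST04}, in which an arbitrary instance is perturbed by Gaussian noise. If $m=n$ and $\mu=0$, then $\kappa=\|\Phi^{-1}\|$, and Sankar, Spielman and Teng \cite{SST06} proved
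\begin{equation}\label{eq:SST}
\PP\big(\|(\bar\Phi+\sigma G)^{-1}\|\ge t\sqrt m/\sigma\big)\le 2.35/t
\end{equation}
for every $\bar\Phi$, where $G$ is a standard Gaussian matrix. Probabilistic bounds are also known for Renegar's condition number of linear programs \cite{DST11} and for conic feasibility problems \cite{AB15}. We know of no bound on \eqref{eq:kappa} that holds for all norms. The difficulty is that the solution selects the part of $\Phi$ to be inverted, and it does so after the noise has been drawn.

{\bf Our Contribution.} We show that an estimate of the form \eqref{eq:SST} holds for every regularizer of the above type. Let $h$ be any seminorm with $\dim\Ker h<m$, let $\mu\ge0$, and let
\begin{equation}\label{eq:model}
\Phi=\bar\Phi+\sigma G,\qquad b=\bar b+\tau e.
\end{equation}
Here $\bar\Phi,\bar b$ are arbitrary, $\sigma,\tau>0$, and $G,e$ have independent standard Gaussian entries. Theorem~\ref{thm:main} states that, with probability at least $1-\ve$,
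\begin{equation}\label{eq:intro}
\kappa(\Phi,b,\mu)\le\frac{\ve^{-C}}{\sigma}\Big(\sqrt m+\frac{\|\bar b\|}{\tau}\Big),
\end{equation}
where $C$ is an absolute constant. No growth condition, reducibility, semialgebraicity or qualification condition is assumed, and none of $h,n,\bar\Phi,\mu$ appears in the bound. The theorem also gives a universal modulus for the Lagrange system.

As a consequence, the primal-dual hybrid gradient method reaches accuracy $\delta$ within a polynomial multiple of $\log(1/\delta)$ iterations; see Corollary~\ref{cor:PDHG}. Bounds of this kind are known for polyhedral problems, namely smoothed matrix games \cite{AS24} and random linear programs \cite{X25}. For conic programs, local linear convergence under strict complementarity is studied in \cite{DLY26}.

The proof follows the primal-dual viewpoint of \cite{NP26}, but quadratic growth is now a conclusion. The optimal value is convex in $b$, and its {\em reciprocal} is convex in one row of $\Phi$. A maximal inequality turns these two facts into dual and primal quadratic growth with universal constants. For small $\mu$ this is not enough: minimizing $x_1^2+(x_2-Lx_1)^2$ subject to $x_1=b$ has growth constants independent of $L$, but modulus greater than $L$. The missing estimate comes from the joint density of the solution and the multiplier, in which the Jacobian of $S$ appears as a logarithmic derivative.

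Several devices are borrowed. Conditioning on the optimal configuration is central to \cite{ST04}, and the joint density of a Lasso solution and its subgradient is computed in \cite{Z14}. Replacing the worst direction by a random one is the method of \cite{SST06}. Rotating a Gaussian pair is an argument of Maurey and Pisier \cite{P86}.

\section{Preliminaries}

Throughout, $h$ is a seminorm on $\R^n$, $\dim\Ker h<m\le n$, $\mu\ge0$ is fixed, and $(\Phi,b)$ follows \eqref{eq:model}. Almost surely $\Phi$ is onto and $\Ker\Phi\cap\Ker h=\{0\}$. Then \eqref{eq:P} is solvable for all data, and Fenchel duality gives
\[
V(b):=\min_xf(x,b)=\max_{p\in\mathcal P}\Big\{\la p,b\ra-\frac\mu2\|p\|^2\Big\},\qquad
\mathcal P:=\{p\,|\;\la p,\Phi x\ra\le h(x)\mbox{ for all }x\}.
\]
The set $\mathcal P$ is compact, convex and symmetric. The maximizers, called {\em multipliers}, form the set $\partial V(b)$. Solutions and multipliers are described by the case $c=0$ of the Lagrange system
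\begin{equation}\label{eq:KKT}
c+\Phi^Tp\in\partial h(x),\qquad \Phi x+\mu p=b,
\end{equation}
which is equivalent to $(c,p)\in\partial f(x,b)$. The monotonicity of $\partial h$ yields
\begin{equation}\label{eq:nonexp}
\|\Phi(x'-x)\|\le\|b'-b\|\quad\mbox{for}\quad x\in S(b,\mu),\ x'\in S(b',\mu).
\end{equation}

{\bf Conventions.} Replacing $(\Phi,b,x,p,\mu,V)$ by $(\Phi/\sigma,\,b/\tau,\,\sigma x/\tau,\,\sigma p,\,\mu/(\sigma\tau),\,\sigma V/\tau)$ reduces the problem to $\sigma=\tau=1$. We assume this in Sections 2 and 3, and put
\[
\rho:=\sqrt m+\|\bar b\|,\qquad \bar V:=\E[V(b)\,|\,\Phi].
\]
Since $\Phi(\Ker h)\ne\R^m$, we have $V(b)>0$ almost surely. Fix $\ve\in(0,\frac12]$. The letter $C$ denotes absolute constants that may change from line to line. We write $A\lesssim B$ for $A\le\ve^{-C}B$, and call an event {\em likely} if it fails with probability at most $C\ve$. We write $\hat u:=u/\|u\|$, and $\E[X;\mathcal A]$ for the expectation of $X{\bf 1}_{\mathcal A}$.

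If $p\in\mathcal P$ and $\mu\|p\|\le1$, then $\bar V\ge\E|\la p,b\ra|-\frac12\|p\|\ge\frac14\|p\|$, the expectation being over $b$. As $\mathcal P$ is convex and contains $0$, it follows that
\begin{equation}\label{eq:radius}
\mu\bar V<\tfrac14\quad\Longrightarrow\quad\mathcal P\subset4\bar V\,\B.
\end{equation}

We use three standard facts.

\begin{Fact}[Borell \cite{B74}, Lata{\l}a \cite{L99}]\label{f:ball} Let $a$ be a log-concave random vector, for instance a Gaussian vector with any mean. Let $\mathcal K$ be a closed convex set with $\mathcal K=-\mathcal K$. If $\PP(a\in\mathcal K)\ge\frac23$, then $\PP(a\notin t\mathcal K)\le2^{-t/2}$ for $t\ge1$. If $\PP(a\in\mathcal K)\le\frac23$, then $\PP(a\in t\mathcal K)\le Ct$ for $0<t\le1$.
\end{Fact}

\begin{Fact}[Maximal inequality]\label{f:max} Let $\nu$ be a random nonnegative measure on the circle $\mathbb T=\R/2\pi\mathbb Z$ whose law is rotation invariant. Then it is likely that $\nu([0,\theta])\le\ve^{-1}\theta\,\E\nu(\mathbb T)$ for all $\theta\in(0,1]$.
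\end{Fact}

This is the Hardy--Littlewood weak type inequality, averaged over the base point.

\begin{Fact}[Midpoints]\label{f:mid} If $\mathcal G\subset\R^d$ has standard Gaussian measure at least $0.9$, then every unit vector is the midpoint of two elements of $\mathcal G$.
\end{Fact}

Indeed, let $u$ be a unit vector and $e'$ a standard Gaussian vector. The laws of $u\pm e'$ are within $0.39$ of that of $e'$ in total variation. Hence each of the events $u\pm e'\in\mathcal G$ has probability above $\frac12$. We combine this fact with the following consequence of Markov's inequality. If an event involving an independent Gaussian vector $e'$ is likely, then it is likely that its section in $e'$ has measure at least $0.9$.

\section{Quadratic growth and Jacobian estimates under Gaussian perturbations}

Call a function $N:\R^d\to[0,\infty)$ {\em admissible} if it is convex, even, not identically zero, and $N(ta)\le t^2N(a)$ for all $a$ and $t\ge1$. The value function $V$ is admissible. Our first lemma gives such a function a quadratic majorant at a Gaussian point, with a constant that does not depend on the dimension.

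\begin{Lemma}[Admissible functions at a Gaussian point]\label{lem:N} Let $N$ be admissible, $\bar a\in\R^d$, and let $e,e'$ be independent standard Gaussian vectors. Put
\[
a_\theta:=\bar a+e\cos\theta+e'\sin\theta,\quad a:=a_0,\quad \bar N:=\E N(a),\quad N^\sharp:=\max_{s^2+t^2\le4}N(\bar a+se+te').
\]
Let $R(\zeta):=N(a+\zeta)-N(a)-\la\nabla N(a),\zeta\ra$, which is defined almost surely.
\begin{itemize}
\item[\bf(i)] We have $\E N^\sharp\le C\bar N$. The function $\theta\mapsto N(a_\theta)$ is $N^\sharp$-Lipschitz, and $|\la q,a_\theta-\bar a\ra|\le N^\sharp$ for all $q\in\partial N(a_\theta)$.
\item[\bf(ii)] It is likely that $\bar N\lesssim N(a)\le N^\sharp\lesssim\bar N$, that $\|\nabla N(a)\|\lesssim N(a)$, and that
\[
R(e)\lesssim N(a),\qquad R(a_\theta-a)\lesssim\theta^2N(a)\quad\mbox{for all }\theta\in[0,1].
\]
\item[\bf(iii)] It is likely that $R(\zeta)\lesssim\|\zeta\|^2N(a)$ whenever $\|\zeta\|\le\frac12$.
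\end{itemize}
\end{Lemma}

\begin{proof} Admissibility gives $N(u+u')\le2N(u)+2N(u')$. Convexity gives $N(\bar a)\le\bar N$. Writing $e=\frac12(\bar a+e)-\frac12(\bar a-e)$ gives $\E N(e)\le\bar N$. Since $N^\sharp$ is at most the sum of the four values $N(\bar a\pm2e\pm2e')$, we get $\E N^\sharp\le C\bar N$. The convex function $(s,t)\mapsto N(\bar a+se+te')$ takes values in $[0,N^\sharp]$ on the disc of radius $2$. Its subgradients on the unit disc therefore have norm at most $N^\sharp$. This proves {\bf(i)}.

Let $\ell$ be the least number with $\PP(N(a)\le\ell)\ge\frac23$. For $t\ge1$ we have $N\le t^2\ell$ on $t\{N\le\ell\}$, so Fact~\ref{f:ball} gives $\bar N\le C\ell$. For $t\le1$ we have $\{N\le t^2\ell/2\}\subset t\{N\le\ell/2\}$, and by Fact~\ref{f:ball} this set contains $a$ with probability at most $Ct$. Hence $\bar N\lesssim N(a)$ is likely. So is $N^\sharp\lesssim\bar N$, by Markov's inequality. Next,
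\[
\max\{\la\nabla N(a),e'\ra,0\}\le N(a+e')\le2N(a)+2N(e').
\]
Averaging over $e'$ gives $\|\nabla N(a)\|\le C(N(a)+\bar N)$. Also, $R(e)\le2N^\sharp$ by {\bf(i)}.

The function $\chi(\theta):=N(a_\theta)$ is a supremum of functions $\alpha_0+\alpha_1\cos\theta+\alpha_2\sin\theta$ with $\|(\alpha_1,\alpha_2)\|\le N^\sharp$. Thus $\nu:=\chi''+N^\sharp\,d\theta$ is a nonnegative measure of mass $2\pi N^\sharp$. Its law is rotation invariant, because rotations of the pair $(e,e')$ preserve the Gaussian law and leave $N^\sharp$ unchanged. For $\theta\in[0,1]$,
\[
R(a_\theta-a)=\chi(\theta)-\chi(0)-\chi'(0)\sin\theta+(1-\cos\theta)\la\nabla N(a),e\ra\le\theta\,\nu([0,\theta])+N^\sharp\theta^2.
\]
Fact~\ref{f:max} completes the proof of {\bf(ii)}.

To verify {\bf(iii)}, note that
\begin{equation}\label{eq:line}
\frac{(a_\theta-a)+(1-\cos\theta)e}{2-\cos\theta}=s(\theta)e',\qquad s(\theta):=\frac{\sin\theta}{2-\cos\theta}\in\Big[\frac\theta2,\theta\Big]\quad\mbox{for }\theta\in[0,1].
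\end{equation}
The left-hand side is a convex combination. By {\bf(ii)} and the convexity of $R$, it is likely that $R(se')\lesssim s^2N(a)$ for all $s\in[0,\frac12]$. By Fact~\ref{f:mid} and convexity again, $e'$ can be replaced by any unit vector.
\end{proof}

Applied to $V$, the lemma gives quadratic growth of the dual problem. For the primal problem we apply it to $1/V$, regarded as a function of one row of $\Phi$.

\begin{Theorem}[Primal quadratic growth]\label{thm:QG} Fix $b\ne0$. It is likely, with respect to $\Phi$, that \eqref{eq:P} has a unique solution $x$, that $\|x\|\lesssim\|b\|$, and that
\begin{equation}\label{eq:QG}
\|y-x\|\lesssim\|b\|(\sqrt d+d)\quad\mbox{whenever}\quad f(y,b)\le(1+d)V(b).
\end{equation}
\end{Theorem}

\begin{proof} Write $\Phi=\hat ba^T+\Phi'$ with $a:=\Phi^T\hat b$, and condition on $\Phi'$. Then $a$ is Gaussian with identity covariance. Since $\dim\Ker h\le m-1$, almost surely $\Ker h\cap\Ker\Phi'=\{0\}$. The objective is $f_a=h+q_a$, where
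\[
q_a(y):=\frac1{2\mu}\Big(\|\Phi'y\|^2+(\la a,y\ra-\|b\|)^2\Big).
\]
It is coercive and positive for every $a$. Hence $F(a):=1/\min f_a$ is finite, with $1/\infty=0$. The function $F$ is even and not identically zero. For $t\ge1$ we have $f_a(ty)\le t^2f_{ta}(y)$, so $F(ta)\le t^2F(a)$.

Let $f_a(y)<\infty$ and $\lambda(y):=1+q_a(y)/f_a(y)\in[1,2]$. We claim that
\begin{equation}\label{eq:support}
F(a+\zeta)\ge\frac1{f_a(y)}\Big(1+\lambda(y)\frac{\la\zeta,y\ra}{\|b\|}\Big)\quad\mbox{for all }\zeta\in\R^n.
\end{equation}
Put $t:=1+\la\zeta,y\ra/\|b\|$. If $t\le0$, the right-hand side is nonpositive. If $t>0$, substitution gives $f_{a+\zeta}(y/t)=h(y)/t+q_a(y)/t^2$, and so
\[
F(a+\zeta)\ge\frac{t^2}{t\,h(y)+q_a(y)}.
\]
This expression is convex in $t>0$, and its tangent at $t=1$ is the right-hand side of \eqref{eq:support}. The claim follows. Taking $y$ to be a minimizer shows that $F$ has a supporting affine minorant wherever it is positive. Elsewhere the zero function is one. Thus $F$ is convex, and therefore admissible.

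Suppose that the likely events of Lemma~\ref{lem:N} hold for $F$, and let $x$ be a minimizer. By \eqref{eq:support}, $\nabla F(a)=F(a)\lambda(x)x/\|b\|$, which gives $\|x\|\lesssim\|b\|$. Let $f_a(y)=(1+d)V(b)$ with $d\le1$. Combining \eqref{eq:support} with Lemma~\ref{lem:N}{\bf(iii)}, we obtain
\[
\Big\la\zeta,\frac{\lambda(y)}{1+d}\,y-\lambda(x)x\Big\ra\lesssim\|b\|\,(d+\|\zeta\|^2)\quad\mbox{for}\quad\|\zeta\|\le\tfrac12.
\]
Take $\|\zeta\|=\sqrt d/2$, or let $\zeta\to0$ if $d=0$. This yields $\big\|\frac{\lambda(y)}{1+d}y-\lambda(x)x\big\|\lesssim\|b\|\sqrt d$.

If $\mu=0$, then $\lambda(y)=\lambda(x)=1$. If $\mu>0$, the optimality of $x$ gives $\|\Phi(y-x)\|^2/(2\mu)\le dV(b)$, so $|\sqrt{q_a(y)}-\sqrt{q_a(x)}|\le\sqrt{dV(b)}$. In both cases $|\lambda(y)-\lambda(x)|\le C\sqrt d$. Since $\|x\|\lesssim\|b\|$, we conclude that $\|y-x\|\lesssim\|b\|\sqrt d$. In particular, $x$ is unique. For $d>1$, apply this estimate to $x+(y-x)/d$.
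\end{proof}

We turn to the Jacobian of the solution mapping. The estimates rest on the fact that a density with a quadratic factor puts little mass near the zeros of that factor.

\begin{Lemma}[Densities with a quadratic factor]\label{lem:W}
{\bf(i)} Let $W(\zeta)=\|L\zeta+l\|^2\not\equiv0$. Suppose that the density of $\zeta$ is proportional to $W$ times a Gaussian density with covariance $s^2I$ and arbitrary mean. Then $\E\|\frac12\nabla\log W(\zeta)\|^2\le s^{-2}$.

{\bf(ii)} Let $W\ge0$ be a nonzero polynomial on $\R$ of degree at most two. On $(0,\infty)$, let $\varphi>0$ be of class $\mathcal C^2$ and let $\Lambda\ge2$ be continuous. Suppose that $t^2(\log\varphi)''\ge-\Lambda^2$, and that $\Lambda(t')\le3\Lambda(t)$ whenever $t'/t\in[\frac12,2]$. Then
\[
\int_0^\infty\Big(\frac{tW'}{\Lambda W}\Big)^2W\varphi\,dt\le C\int_0^\infty W\varphi\,dt.
\]
\end{Lemma}

\begin{proof} In {\bf(i)} we have $\|\frac12\nabla W\|^2/W\le\|L\|_F^2$, while the Gaussian mean of $W$ is at least $s^2\|L\|_F^2$. Dividing gives the assertion.

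In {\bf(ii)}, put $\ell(t):=t/\Lambda(t)$ and $I_t:=[t-\ell(t),t+\ell(t)]\subset[t/2,2t]$. On $I_t$, the function $\ell$ is within a factor $6$ of $\ell(t)$, and so $(\log\varphi)''\ge-C/\ell(t)^2$. Hence $\varphi\ge\varphi(t)/C$ on at least one half of $I_t$. The constant $W''$ satisfies $(W')^2\le2WW''$, and the integral of $W$ over an interval of length $\ell$ is at least $W''\ell^3/24$. The integrand on the left is therefore at most
\[
2\ell(t)^2W''\varphi(t)\le\frac C{\ell(t)}\int_{I_t}W\varphi.
\]
For each $t'$, the integral of $1/\ell(t)$ over $\{t\,|\;t'\in I_t\}$ is at most $C$. Fubini's theorem completes the proof.
\end{proof}

Call $h$ {\em regular} if it is a norm, is of class $\mathcal C^2$ away from $0$, and $\nabla^2h(x)$ is positive definite on $x^\perp$ for all $x\neq0$. Suppose that $h$ is regular and $\mu>0$. All solutions of \eqref{eq:P} have the same norm $h$, and the unit ball of $h$ is strictly convex. So the solution $x$ is unique and depends continuously on $(\Phi,b)$. On the open set $\Omega:=\{(\Phi,b)\,|\;x\ne0\}$ we have $\la p,\Phi x\ra=h(x)>0$. The implicit function theorem then gives
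\[
J:=\frac{\partial x}{\partial b}=M^{-1}\Phi^T,\qquad M:=\mu\nabla^2h(x)+\Phi^T\Phi\succ0.
\]
Since $\nabla V(b)=p=(b-\Phi x)/\mu$, the Laplacian of $V$ satisfies $\mu\Delta V=m-\tr(\Phi J)$. Let $P$ and $Q$ be the orthogonal projections onto $p^\perp$ and $x^\perp$, and put
\[
z:=Pb=P\Phi x,\qquad\gamma:=\la\hat p,\Phi x\ra=\frac{h(x)}{\|p\|},\qquad\eta:=\frac{\la\hat x,Jz\ra}{\|x\|}.
\]
Homogeneity gives $\nabla^2h(x)x=0$, so $x=J\Phi x=\gamma J\hat p+QJz+\eta x$. Consequently,
\begin{equation}\label{eq:split}
\|J\|_F\le\|QJP\|_F+\|PJ^T\hat x\|+\frac{\|QJz\|+(1+|\eta|)\|x\|}{\gamma}.
\end{equation}

\begin{Theorem}[Moments of the Jacobian]\label{thm:J} If $h$ is regular and $\mu>0$, then
\[
\E\big[\|QJP\|_F^2;\Omega\big]\le m,\quad
\E\Big[\frac{\|QJz\|^2}{\|b\|^2};\Omega\Big]\le1,\quad
\E\Big[\frac{\|PJ^T\hat x\|^2}{1+\|x\|^2};\Omega\Big]\le1,\quad
\E\Big[\frac{\eta^2}{\Lambda^2};\Omega\Big]\le C,
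\]
where $\Lambda^2:=4+\mu\Delta V+\|z\|^2/\|x\|^2+\gamma^2+2\gamma|\la\hat p,e\ra|$.
\end{Theorem}

\begin{proof} {\bf Step 1: the joint density.} Put $B:=P\Phi$. The map $(\Phi,b)\mapsto(x,p,B)$ is a diffeomorphism of $\Omega$ onto $\{x\ne0,\ p\ne0,\ B^Tp=0\}$, with inverse
\[
\Phi=\frac{p\,\nabla h(x)^T}{\|p\|^2}+B,\qquad b=(\gamma+\mu\|p\|)\hat p+Bx.
\]
To find its Jacobian, let $(\Phi,x,p)$ vary freely and define $c$ and $b$ by \eqref{eq:KKT}. For fixed $\Phi$,
\[
\det\frac{\partial(c,b)}{\partial(x,p)}=\det\begin{pmatrix}\nabla^2h(x)&-\Phi^T\\ \Phi&\mu I\end{pmatrix}=\mu^{m-n}\det M.
\]
For fixed $(x,p)$ we have $d\Phi=\|p\|^{-n}dB\,dc$, where $dB$ is Lebesgue measure on $\{B^Tp=0\}$. The change of coordinates from $(x,p,B,c)$ to $(\Phi,b,c)$ fixes $c$, so its restriction to $c=0$ has the same Jacobian. Thus, on $\Omega$, the density of $(x,p,B)$ is a constant multiple of
\begin{equation}\label{eq:density}
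\|p\|^{-n}\,\det M\,\exp\Big(-\tfrac12\|\Phi-\bar\Phi\|_F^2-\tfrac12\|b-\bar b\|^2\Big).
\end{equation}

{\bf Step 2: the first three estimates.} Fix $(x,p)$, and let $u\perp p$ and $y\in\R^n$. The derivative of $\frac12\log\det M$ with respect to $B$ in the direction $uy^T$ equals $\la y,Ju\ra$. By the Cauchy--Binet formula, $\det M$ is the sum of the squares of the $n\times n$ minors of
\begin{equation}\label{eq:stack}
\begin{pmatrix}(\mu\nabla^2h(x))^{1/2}\\ \Phi\end{pmatrix}.
\end{equation}
When $uy^T$ is added to $B$, each minor is affine in $y$ for fixed $u$, and affine in $u$ for fixed $y$.

Condition on $x,p,Bx$, which determine $b$. By \eqref{eq:density}, the density of $BQ$ is proportional to $\det M$ times a Gaussian density with identity covariance. Fix a unit vector $u\perp p$, and condition also on $(I-uu^T)BQ$. Lemma~\ref{lem:W}{\bf(i)}, applied to the remaining row, bounds the conditional expectation of $\|QJu\|^2$ by $1$. Summing over an orthonormal basis of $p^\perp$ gives the first estimate. Taking $u=\hat z$ when $z\ne0$ gives the second.

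Now condition on $x,p,BQ$ instead. The Gaussian factor in the density of $B\hat x\in p^\perp$ has covariance $(1+\|x\|^2)^{-1}I$. Lemma~\ref{lem:W}{\bf(i)} gives the third estimate.

{\bf Step 3: the last estimate.} Put $t:=1/\|x\|$, so that $x=\hat x/t$ and $B\hat x=tz$. Then $dx=t^{-n-1}dt\,d\hat x$ and $d(B\hat x)=t^{m-1}dz$. Condition on $\hat x,p,z,BQ$. As functions of $t$,
\[
\Phi=\Phi_0+tz\hat x^T,\qquad\nabla^2h(x)=t\nabla^2h(\hat x),\qquad\gamma=\alpha/t,\qquad\la\hat p,e\ra=\gamma-\alpha_0,
\]
with $\Phi_0,\alpha,\alpha_0$ constant. Group the minors of \eqref{eq:stack} by the number $k$ of rows of $\Phi$ that they omit. This gives
\[
\det M=\sum_kt^{n-m+k}W_k(t),
\]
where each $W_k$ is a sum of squares of affine functions. We discard the terms that vanish identically. By \eqref{eq:density}, the conditional density of $t$ is proportional to $\sum_kW_k\varphi_k$, where
\[
\varphi_k(t):=t^{k-2}\exp\Big(-\tfrac12\|tz-P\bar\Phi\hat x\|^2-\tfrac12(\alpha/t-\alpha_0)^2\Big).
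\]
Differentiating twice, we find
\[
-t^2(\log\varphi_k)''=k-2+t^2\|z\|^2+\gamma^2+2\gamma\la\hat p,e\ra\le\Lambda_k^2:=4+k+t^2\|z\|^2+\gamma^2+2\gamma|\la\hat p,e\ra|.
\]
If $t$ changes by a factor of at most $2$, then $\la\hat p,e\ra$ changes by at most $\gamma$, and $\Lambda_k^2$ grows by a factor of at most $8$. So Lemma~\ref{lem:W}{\bf(ii)} applies for each $k$. With the weights $\omega_k:=t^{n-m+k}W_k/\det M$, summation over $k$ shows that
\[
Z:=\sum_k\omega_k\Big(\frac{tW_k'}{\Lambda_kW_k}\Big)^2
\]
has conditional expectation at most $C$.

Finally, apply $t\,\partial_t$ to $\log\det M$, first through $\Phi$ alone and then through $\nabla^2h(x)$ alone. We get
\[
2\eta=\sum_k\omega_k\frac{tW_k'}{W_k},\qquad
\sum_k\omega_k(n-m+k)=\tr\big(\mu M^{-1}\nabla^2h(x)\big)=n-\tr(\Phi J).
\]
The second identity says that $\sum_kk\omega_k=\mu\Delta V$, and hence $\sum_k\omega_k\Lambda_k^2=\Lambda^2$. The Cauchy--Schwarz inequality gives $4\eta^2\le Z\Lambda^2$, which completes the proof.
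\end{proof}

We now integrate the Jacobian along a random circle. The resulting statement involves no derivatives and passes to arbitrary seminorms. Let $e'$ be an independent copy of $e$, and put $b_\theta:=\bar b+e\cos\theta+e'\sin\theta$.

\begin{Proposition}[Calmness along a random circle]\label{prop:circle} There is $\theta_0\in(0,1]$, depending only on $\ve$ and with $1\lesssim\theta_0$, such that the following event is likely. The solution $x\in S(b,\mu)$ is unique, and if $\mu\bar V<\theta_0$, then for every $\theta\in[0,\theta_0]$ there is $x_\theta\in S(b_\theta,\mu)$ with $\|x_\theta-x\|\le\rho\,\theta/\theta_0$.
\end{Proposition}

\begin{proof} Suppose first that $h$ is regular and $\mu>0$. Apply Theorem~\ref{thm:QG} conditionally on $b$, and Lemma~\ref{lem:N} to $V$ conditionally on $\Phi$. There is $T=\ve^{-C}\ge2$ such that the event
\begin{equation}\label{eq:T}
\|x\|\le T\rho,\qquad V(b)\ge2\bar V/T,\qquad V^\sharp\le T\bar V,\qquad\max_\theta\|b_\theta\|\le T\rho
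\end{equation}
is likely. Let $\mathcal A$ be the set of data $(\Phi,b)$ satisfying
\[
\mu\bar V\le\frac1{16T},\quad V(b)\ge\frac{\bar V}T,\quad|\la p,b-\bar b\ra|\le T\bar V,\quad\|b\|\le T\rho,\quad\|x\|\le2T\rho.
\]
On $\mathcal A$, \eqref{eq:radius} gives $\|p\|\le4\bar V$, so $h(x)=V(b)-\frac\mu2\|p\|^2\ge\bar V/(2T)$. Thus $\mathcal A\subset\Omega$, and on $\mathcal A$ we have
\[
\gamma\ge\frac1{8T},\qquad\frac{|\la\hat p,e\ra|}\gamma\le2T^2,\qquad\frac{\|x\|^2\Lambda^2}{\gamma^2}\lesssim\rho^2(1+\mu\Delta V).
\]
The gradient of $V$ is Lipschitz. Gaussian integration by parts and Lemma~\ref{lem:N}{\bf(i)} give $\E[\Delta V|\Phi]=\E[\la p,e\ra|\Phi]\le C\bar V$. As $\Delta V\ge0$, it follows that $\E[\mu\Delta V;\mathcal A]\le C$. Now \eqref{eq:split}, Theorem~\ref{thm:J} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:L1}
\E[\|J\|_F;\mathcal A]\lesssim\rho.
\end{equation}

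Let $x_\theta$ be the solution for $b_\theta$. Let $\psi(\theta):=\|dx_\theta/d\theta\|$ if $(\Phi,b_\theta)\in\mathcal A$, and $\psi(\theta):=0$ otherwise. The law of $\psi$ is rotation invariant, and $\E\psi(0)=\E[\|Je'\|;\mathcal A]\lesssim\rho$ by \eqref{eq:L1}. By Fact~\ref{f:max} we can choose $\theta_0\le1/(16T^2)$, with $1\lesssim\theta_0$, such that it is likely that $\int_0^\theta\psi\le\rho\theta/\theta_0$ for all $\theta\in[0,1]$.

Assume this event, \eqref{eq:T}, and $\mu\bar V<\theta_0$. By Lemma~\ref{lem:N}{\bf(i)}, the data $(\Phi,b_\theta)$ satisfy the first four conditions of $\mathcal A$ for all $\theta\in[0,\theta_0]$. As long as the fifth also holds, $\|x_\theta-x\|\le\rho\theta/\theta_0\le\rho$, and so $\|x_\theta\|<2T\rho$. By continuity, the fifth condition holds on all of $[0,\theta_0]$. This proves the regular case.

In general, choose regular norms $h_j\to h$ locally uniformly. They are obtained by smoothing $h$ as a support function \cite[Section~3.4]{S14}, symmetrizing, and adding $\|\cdot\|/j$. Put $\mu_j:=\mu+1/j$. The constants above do not depend on $j$. So, by Fatou's lemma, it is likely that the asserted event holds for $(h_j,\mu_j)$ for infinitely many $j$.

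Fix such an outcome for which $x$ is unique, as Theorem~\ref{thm:QG} allows. Testing with a solution of the limit problem gives $\limsup V_j\le V$. The functions $V_j$ have a common linear bound because $\Phi$ is onto, so $\limsup\bar V_j\le\bar V$. Hence $\mu\bar V<\theta_0$ implies $\mu_j\bar V_j<\theta_0$ for large $j$. For each $\theta$, the solutions of the approximating problems are bounded, since $\Ker h\cap\Ker\Phi=\{0\}$, and their cluster points lie in $S(b_\theta,\mu)$. For $\theta=0$ they converge to $x$. Passing to the limit gives $x_\theta$.
\end{proof}

\section{Isolated calmness with a universal modulus}

We return to general $\sigma,\tau>0$ and put
\[
\rho:=\sqrt m+\frac{\|\bar b\|}\tau,\qquad r:=\frac{\tau\rho}\sigma.
\]
The following is the main result of the paper.

\begin{Theorem}[Universal modulus of isolated calmness]\label{thm:main} There is an absolute constant $C$ with the following property. Let $h$ be a seminorm on $\R^n$ with $\dim\Ker h<m\le n$. Let $\mu\ge0$ and $\ve\in(0,\frac12]$, and let $(\Phi,b)$ follow \eqref{eq:model}. With probability at least $1-\ve$, problem \eqref{eq:P} has a unique solution $x$ and a unique multiplier $p$, they satisfy $\|x\|/r+\tau\|p\|/V(b)\le\ve^{-C}$, and the following hold.
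\begin{itemize}
\item[\bf(i)] For every $b'\in\R^m$ and every $x'\in S(b',\mu)$,
\[
\|x'-x\|\le\ve^{-C}\,\frac\rho\sigma\,\|b'-b\|.
\]
\item[\bf(ii)] Let $c+\Phi^Tp'\in\partial h(x')$ and $\Phi x'+\mu p'=b'$. If $\|b'-b\|/\tau+r\|c\|/V(b)\le\delta\le\ve^C$, then
\[
\frac{\|x'-x\|}r+\frac{\tau\|p'-p\|}{V(b)}\le\ve^{-C}\delta.
\]
\end{itemize}
\end{Theorem}

\begin{proof} We may take $\sigma=\tau=1$, so that $r=\rho$. It suffices to show that the conclusion is likely, since $\ve$ can then be replaced by $\ve/C$. Theorem~\ref{thm:QG} and Lemma~\ref{lem:N} for $V$ give the uniqueness of $x$ and of $p=\nabla V(b)$, together with $\|x\|\lesssim\rho$ and $\|p\|\lesssim V(b)$. Define the jointly convex function
\[
D(w,\beta):=\frac{f(x+w,b+\beta)-V(b)-\la p,\beta\ra}{V(b)}\ge0.
\]
If $x+w\in S(b+\beta,\mu)$, then $D(w,\beta)=R(\beta)/V(b)$, where $R$ is the remainder of $V$ from Lemma~\ref{lem:N}.

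{\bf Step 1: approximate solutions.} We claim it is likely that for every $\beta$ with $\|\beta\|\le\theta_0/2$ there is $w_\beta$ such that
\begin{equation}\label{eq:wbeta}
\|w_\beta\|\lesssim\rho\|\beta\|,\qquad D(w_\beta,\beta)\lesssim\|\beta\|^2.
\end{equation}
If $\mu\bar V\ge\theta_0$, we can take $w_\beta=0$, because $D(0,\beta)=\|\beta\|^2/(2\mu V(b))$ and $\bar V\lesssim V(b)$.

Suppose that $\mu\bar V<\theta_0$. By Theorem~\ref{thm:QG}, applied conditionally on $e$, it is likely that the solution $x^+\in S(b+e,\mu)$ has $\|x^+\|\lesssim\rho$. With $x_\theta$ from Proposition~\ref{prop:circle}, put
\[
w:=\frac{(x_\theta-x)+(1-\cos\theta)(x^+-x)}{2-\cos\theta}.
\]
Then $\|w\|\lesssim\rho\theta$. By \eqref{eq:line}, the convexity of $D$ and Lemma~\ref{lem:N}{\bf(ii)},
\[
D(w,s(\theta)e')\le\frac{R(b_\theta-b)+(1-\cos\theta)R(e)}{V(b)}\lesssim\theta^2.
\]
Thus, on a likely event, for each $s\in[0,\theta_0/2]$ there is $w$ with $\|w\|\lesssim\rho s$ and $D(w,se')\lesssim s^2$. It is therefore likely, with respect to $(\Phi,b)$, that the vectors $e'$ with this property form a set of Gaussian measure at least $0.9$. By Fact~\ref{f:mid}, $\hat\beta$ is the midpoint of two of them. Averaging the two corresponding vectors $w$ for $s=\|\beta\|$ proves \eqref{eq:wbeta}.

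{\bf Step 2: growth under a change of data.} Let $\|\beta\|\le\theta_0/2$ and $d:=D(w,\beta)<\infty$. By convexity and \eqref{eq:wbeta}, we have $D\big(\frac12(w+w_{-\beta}),0\big)\lesssim d+\|\beta\|^2$. Hence \eqref{eq:QG} and \eqref{eq:wbeta} give
\begin{equation}\label{eq:growth}
\|w\|\lesssim\rho\big(\|\beta\|+\sqrt d+d\big).
\end{equation}

{\bf Step 3: proof of (ii).} We may assume $0<\delta\le\theta_0/4$, as the case $\delta=0$ follows by a limit. Put $w:=x'-x$, $\beta:=b'-b$, $q:=(p'-p)/V(b)$ and $d:=D(w,\beta)$. Then $(c/V(b),q)\in\partial D(w,\beta)$. Let $\beta':=\beta+\delta\hat q$, with $\beta':=\beta$ if $q=0$. The subgradient inequality at $(w_{\beta'},\beta')$, together with \eqref{eq:wbeta} and \eqref{eq:growth}, yields
\[
d+\delta\|q\|\le D(w_{\beta'},\beta')+\frac{\la c,w-w_{\beta'}\ra}{V(b)}\lesssim\delta^2+\delta\sqrt d+\delta d.
\]
If $\delta\le\ve^C$ with $C$ large, the last term is absorbed on the left. Young's inequality then gives $d+\delta\|q\|\lesssim\delta^2$. So $\|q\|\lesssim\delta$, and $\|w\|\lesssim\rho\delta$ by \eqref{eq:growth}.

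{\bf Step 4: proof of (i).} Put $\beta:=b'-b$. Part {\bf(ii)} with $c=0$ covers the case $\|\beta\|\le\ve^C$. It remains to show that
\begin{equation}\label{eq:large}
\|x'-x\|\lesssim\rho(1+\|\beta\|)\quad\mbox{for all }\beta.
\end{equation}
We may assume that the likely events above also hold for the parameter $\mu=0$, whose objects we mark with the index $0$. Since multipliers belong to $\mathcal P$, we have $D_0(w,\Phi w)\le2h(w)/V_0(b)$. By \eqref{eq:growth}, $\|w\|\lesssim\rho$ whenever $\|\Phi w\|\le\theta_0/2$ and $h(w)\le V_0(b)$. Homogeneity gives
\begin{equation}\label{eq:U}
\|w\|\lesssim\rho\Big(\|\Phi w\|+\frac{h(w)}{V_0(b)}\Big)\quad\mbox{for all }w\in\R^n.
\end{equation}
Every solution of \eqref{eq:P} minimizes $h$ on its own fiber of $\Phi$. Thus $h(x)=V_0(\Phi x)$ and $h(x')=V_0(\Phi x')$. The function $V_0$ is $4\bar V_0$-Lipschitz by \eqref{eq:radius}, and $h(x)\le V(b)\le V_0(b)$. Using \eqref{eq:nonexp}, we get
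\[
h(x'-x)\le2h(x)+4\bar V_0\|\beta\|\lesssim V_0(b)(1+\|\beta\|).
\]
Now \eqref{eq:nonexp} and \eqref{eq:U} imply \eqref{eq:large}.
\end{proof}

Part {\bf(i)} implies isolated calmness in the pair $(b,\mu)$, which is the property studied in \cite{NP26}. It also has consequences for the standard random design models.

\begin{Corollary}[Other parameters and other models]\label{cor:models} Let $h$, $\mu$ and $\ve$ be as in Theorem~\ref{thm:main}.
\begin{itemize}
\item[\bf(i)] Let $\kappa:=\kappa(\Phi,b,\mu)<\infty$, $\mu'>0$ and $x'\in S(b',\mu')$. Then
\[
\|x'-x\|\le\kappa\big(\|b'-b\|+\ell\,|\mu'-\mu|\big),
\]
where $\ell=2\|b\|/\mu$ if $\mu>0$, and $\ell=\max_{p\in\mathcal P}\|p\|$ if $\mu=0$.
\item[\bf(ii)] Let $\Phi=\bar\Phi+\sigma G$. With probability at least $1-\ve$, all solutions $x'$, for all data and all regularization parameters, satisfy $\|x'\|\le\ve^{-C}\sqrt m\,\|\Phi x'\|/\sigma$.
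\item[\bf(iii)] Let $\Phi=\sigma G$ and $b=\Phi x_0+\tau e$, where $x_0\in\R^n$ is arbitrary. With probability at least $1-\ve$,
\[
\kappa(\Phi,b,\mu)\le\ve^{-C}\Big(1+\frac{\sigma^2\|x_0\|^2}{\tau^2}\Big)\frac{\sqrt m}\sigma.
\]
\end{itemize}
\end{Corollary}

\begin{proof} For $\mu>0$ put $\lambda:=\mu'/\mu$. Then $x'/\lambda\in S(b'/\lambda,\mu)$, so $\|x'-\lambda x\|\le\kappa\|b'-\lambda b\|$. Also $\|x\|\le\kappa\|b\|$, since $0\in S(0,\mu)$. For $\mu=0$, note that $x'\in S(b'-\mu'p',0)$ for some $p'\in\mathcal P$. This proves {\bf(i)}.

For {\bf(ii)}, apply Theorem~\ref{thm:main}{\bf(i)} with $\mu=0$ and $\bar b=0$ to $tx'\in S(t\Phi x',0)$, and let $t\to\infty$.

In {\bf(iii)}, the rows $(a,s)$ of $(\Phi,b)$ are independent centered Gaussian vectors. Their inverse covariance is the quadratic form
\[
\frac{\|a\|^2}{\sigma^2}+\frac{(s-\la a,x_0\ra)^2}{\tau^2}\le\frac{\|a\|^2}{\sigma_1^2}+\frac{s^2}{\tau_1^2},\qquad\frac1{\sigma_1^2}:=\frac1{\sigma^2}+\frac{2\|x_0\|^2}{\tau^2},\quad\tau_1^2:=\frac{\tau^2}2.
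\]
Hence $(\Phi,b)$ has the law \eqref{eq:model} with noise levels $\sigma_1,\tau_1$ and an independent random center $(\bar\Phi,\bar b)$. This center satisfies $\E\|\bar b\|^2\le m(\tau^2+\sigma^2\|x_0\|^2)$. Apply the theorem conditionally on the center, and then Markov's inequality to $\|\bar b\|^2$.
\end{proof}

Next consider the primal-dual hybrid gradient method \cite{CP11}, started at $(x^0,p^0)=(0,0)$:
\[
x^{k+1}={\rm prox}_{sh}(x^k+s\Phi^Tp^k),\qquad p^{k+1}=\frac{p^k+t\big(b-\Phi(2x^{k+1}-x^k)\big)}{1+t\mu}.
\]
The step sizes below require the optimal value only up to a constant factor.

\begin{Corollary}[Smoothed linear convergence]\label{cor:PDHG} Suppose that the conclusions of Theorem~\ref{thm:main} hold, and that the two numbers $2s\|\Phi\|V(b)/(r\tau)$ and $2t\|\Phi\|r\tau/V(b)$ lie in $[\frac14,1]$. Then, for every $\delta\in(0,1]$,
\[
\|x^k-x\|\le\delta r\quad\mbox{whenever}\quad k\ge\ve^{-C}\Big(1+\frac{\rho^2\|\Phi\|^2}{\sigma^2}\Big)\log\frac2\delta.
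\]
\end{Corollary}

\begin{proof} We use the proximal point form of the method \cite{HY12}. Put $Z^k:=(x^k/r,\tau p^k/V(b))$, and define $Z$ from $(x,p)$ in the same way. With $L:=\rho\|\Phi\|/\sigma$, the matrix
\[
\mathcal M:=\begin{pmatrix}\frac{r^2}{sV(b)}I&\frac r\tau\Phi^T\\[2pt] \frac r\tau\Phi&\frac{V(b)}{t\tau^2}I\end{pmatrix}
\]
has its eigenvalues in $[L,9L]$. By the update rule, $(x^{k+1},p^{k+1})$ solves the system in Theorem~\ref{thm:main}{\bf(ii)} with
\[
\Big(\frac{rc}{V(b)},\frac{b'-b}\tau\Big)=\mathcal M(Z^k-Z^{k+1}).
\]
The monotonicity of $\partial h$ gives $\la\mathcal M(Z^k-Z^{k+1}),Z^{k+1}-Z\ra\ge0$, that is,
\[
\|Z^{k+1}-Z\|_{\mathcal M}^2+\|Z^{k+1}-Z^k\|_{\mathcal M}^2\le\|Z^k-Z\|_{\mathcal M}^2.
\]
In particular, $\|Z^k-Z\|\le3\|Z\|\lesssim1$ for all $k$. It follows that $\|Z^{k+1}-Z\|\lesssim\|\mathcal M(Z^k-Z^{k+1})\|$: this is Theorem~\ref{thm:main}{\bf(ii)} if the right-hand side is at most $\ve^C$, and it follows from boundedness otherwise. Thus $\|Z^{k+1}-Z\|_{\mathcal M}\lesssim L\|Z^{k+1}-Z^k\|_{\mathcal M}$. Each step therefore divides $\|Z^k-Z\|^2_{\mathcal M}$ by at least $1+\ve^C/L^2$, and the bound follows.
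\end{proof}

\begin{Remark}[The order $\sqrt m/\sigma$ is optimal] Given $m\le n$, let $I$ be a set of $m$ coordinates and $h(x)=\|x_I\|+L\|x_{I^c}\|$. Suppose that $L>\|\Phi_I^{-1}\Phi_{I^c}\|$, an event whose probability tends to one as $L\to\infty$. Then every solution for $\mu=0$ is supported on $I$, and $\kappa(\Phi,b,0)=\|\Phi_I^{-1}\|$. For $\bar\Phi=0$ this is of order $\sqrt m/\sigma$ \cite{E88}. So, for fixed $\ve$, the bound \eqref{eq:intro} is optimal up to a constant factor whenever $\|\bar b\|=O(\tau\sqrt m)$.
\end{Remark}

\begin{Remark}[The symmetry of $h$ cannot be dropped] Let $m=1$, $n=2$ and $\mu=0$. On the sector of vectors $a$ with polar angle $|\vartheta|\le1$, the function $H(a):=\|a\|\exp(L\vartheta)$ is convex and positively homogeneous. Let $h$ be the gauge of the convex hull of its gradients and of the disc $\exp(-L)\B$. The support function of this body equals $H$ on the sector. For $\Phi=a^T$ inside the sector and $b>0$, the solution is $b\nabla H(a)/H(a)$. Hence $\kappa\ge L/\|a\|$. Since $L$ is arbitrary, no universal bound holds for all gauges.
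\end{Remark}

\section{Conclusion}

After a Gaussian perturbation of its data, a seminorm-regularized least-squares problem satisfies primal and dual quadratic growth and is isolated calm, with constants that do not depend on the regularizer. When the noise in $b$ is comparable to $b$, the calmness modulus is of no larger order than that of a random square linear system. The same bound holds for every regularization parameter, including zero.

We have not optimized the power of $\ve$, and we do not claim that the dependence on $\|\bar b\|/\tau$ is optimal when this ratio is much larger than $\sqrt m$. It would be interesting to know whether the tail in \eqref{eq:SST} holds for all seminorms, and whether a logarithm of $\|\bar b\|/\tau$ suffices. Perturbations that preserve the structure of $\Phi$, such as a sampling pattern, are not covered by our argument.

\end{document}
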